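# An elementary proof of the error bounds for latent class analysis with weighted responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted latent class model (WLCM) of Qing describes a response matrix with independent entries whose means depend on a subject only through that subject's class. Its main theorem bounds the clustering error and the item parameter error of spectral clustering with K-means. We give a short proof of these bounds using only the singular value decomposition and Markov's inequality. A majority vote takes the place of singular vector alignment and the analysis of K-means centers, and a crude count of closed walks takes the place of the matrix Bernstein inequality. The printed theorem needs two qualifications: a singular value bound that its original proof also uses, and a restriction of the item parameter bound to the range where it is informative. An example shows that it is false if either is omitted.

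## 1. Introduction

Latent class analysis divides $N$ subjects into $K$ groups according to their responses to $J$ items. Qing [1] introduced WLCM to allow arbitrary real responses and fitted it by spectral clustering with K-means (SCK). Theorem 1 of [1] gives error rates for the estimated classes and item parameters.

The standard route to such results is the scheme of Lei and Rinaldo [2], which is still used in recent work on latent class models [3]. It has four steps: compute the distances between the rows of the population singular vectors, align the sample singular vectors with them by a Davis–Kahan type theorem, show that K-means respects well-separated centers, and bound the norm of the noise. In [1], the first step is a lemma and the other three rest on [4], [5] and [6].

A second line of work compares subspaces. Bach and Jordan [7] expressed the K-means cost as a distance between projections. Meilă [8, 9] and Sinop [10, Theorem 2.8] showed that partitions with close indicator subspaces are themselves close. We adopt this viewpoint. The symmetry identity in (5) below is used by Macgregor and Sun [11, Theorem 1]. Their Lemma 4.6 also compares true classes with unions of estimated clusters, after proving that suitable centers are separated. Our noise bound uses the classical trace method [12], with first-visit edges treated as in [13]. Given these ideas, this paper contributes the following.

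- **Clustering.** We round the class indicators by majority vote. The analysis of K-means then reduces to the inequality $xy/(x+y)\ge\min(x,y)/2$ and the pigeonhole principle. No rotation, center or separation estimate is needed.
- **Noise.** We observe that the assumption of [1] is strong enough for the crudest count of closed walks to give the required bound. No matrix concentration theorem is used, and unbounded responses are covered.
- **Statement.** We identify two qualifications missing from the printed theorem. In the informative range, we also improve its clustering bound by a factor $KN_{\max}/N_{\min}$.

Sections 2 and 3 recall the model and the algorithm. Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

We write $[m]=\{1,\dots,m\}$ and use $\triangle$ for symmetric difference. For a matrix $A$, the symbols $A'$, $A^{+}$, $\|A\|$, $\|A\|_F$ and $\sigma_k(A)$ stand for the transpose, pseudoinverse, spectral norm, Frobenius norm and $k$-th largest singular value. Vector norms are Euclidean, and $\mathbf 1$ is the all-ones vector.

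## 2. Weighted latent class model

Let $\mathcal T_1,\dots,\mathcal T_K$ partition $[N]$ into nonempty classes. Their sizes are $N_1,\dots,N_K$, with extremes $N_{\min}$ and $N_{\max}$. The classification matrix $Z\in\{0,1\}^{N\times K}$ has the indicator $z_k$ of $\mathcal T_k$ as its $k$-th column. The item parameter matrix $\Theta\in\mathbb R^{J\times K}$ has columns $\theta_1,\dots,\theta_K$. As in the analysis of [1], $K$ is known and $\operatorname{rank}(\Theta)=K$.

**Definition 1.** A random matrix $R\in\mathbb R^{N\times J}$ follows WLCM if its entries are independent and $\mathbb E(R)=R_0:=Z\Theta'$.

## 3. The spectral method for parameter estimation

**Algorithm 1 (SCK [1]).** The inputs are $R$ and $K$.

1. Compute a top $K$ singular value decomposition $\hat R=\hat U\hat\Sigma\hat V'$ of $R$.
2. Let $(\hat Z,\hat X)$ minimize $\|\bar Z\bar X-\hat U\|_F^2$ over all $\bar X\in\mathbb R^{K\times K}$ and all $\bar Z\in\{0,1\}^{N\times K}$ with exactly one 1 in each row.
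3. Return $\hat Z$ and $\hat\Theta=\hat R'\hat Z(\hat Z'\hat Z)^{-1}$.

Ties may be broken arbitrarily. The columns of $\hat Z$ are the indicators of sets $\hat{\mathcal T}_1,\dots,\hat{\mathcal T}_K$, which we call *clusters*. The $k$-th column $\hat\theta_k$ of $\hat\Theta$ is the average of the rows of $\hat R$ over $\hat{\mathcal T}_k$.

We will use the Eckart–Young property of the singular value decomposition: $\|R-\hat R\|\le\|R-A\|$ for every matrix $A$ of rank at most $K$.

## 4. Theoretical properties

The clustering error of [5] is
$$
\hat f=\min_{\pi}\max_{k\in[K]}\frac{|\mathcal T_k\triangle\hat{\mathcal T}_{\pi(k)}|}{N_k},
$$
where $\pi$ runs over the permutations of $[K]$. Following [1], put
$$
\rho=\max_{j,k}|\Theta(j,k)|,\quad B=\Theta/\rho,\quad \tau=\max_{i,j}|R(i,j)-R_0(i,j)|,\quad \gamma=\max_{i,j}\operatorname{Var}(R(i,j)),
$$
with $\gamma$ finite.

**Assumption 1.** $\tau^2\log(N+J)\le\gamma\max(N,J)$.

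Since $\tau$ is random, this assumption is an event, and we treat it as one. Both error rates are expressed through
$$
\eta=\frac{\sqrt{\gamma K\max(N,J)\log(N+J)}}{\rho\,\sigma_K(B)\sqrt{N_{\min}}}.
$$

**Theorem 1.** *Under WLCM, there is an event of probability at least $1-(N+J)^{-4}$ on which Assumption 1 implies the following.*

*(a) $\hat f\le (800\eta)^2\,KN_{\max}/N_{\min}$.*

*(b) If $\eta\le1/800$, then $\hat f\le(800\eta)^2$ and, for some permutation matrix $\mathcal P$,*
$$
\frac{\|\hat\Theta-\Theta\mathcal P\|_F}{\|\Theta\|_F}\le1900\,\eta .
$$

The exceptional probability is $o((N+J)^{-3})$, as required in [1]. Substituting a lower bound for $\sigma_K(B)$ gives the rates in the form printed there.

**Corollary 1.** *Suppose that $\sigma_K(B)\ge c\sqrt J$ for a constant $c>0$. On the same event, Assumption 1 implies*
$$
\hat f=O\!\left(\frac{\gamma K^2N_{\max}\max(N,J)\log(N+J)}{\rho^2N_{\min}^2J}\right).\tag{1}
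$$
*It also implies*
$$
\frac{\|\hat\Theta-\Theta\mathcal P\|_F}{\|\Theta\|_F}=O\!\left(\frac{\sqrt{\gamma K\max(N,J)\log(N+J)}}{\rho\sqrt{N_{\min}J}}\right)\tag{2}
$$
*whenever the rate in (2) is at most $c/800$. In particular, (2) holds along every sequence of models for which that rate tends to zero.*

**Remark 1.** Theorem 1 of [1] states (1) and (2) without these two conditions. The first condition enters in the last step of its proof, where $\sigma_K(B)$ is replaced by $\sqrt J$ on the strength of a theorem about random matrices [14]. The model does not make $B$ random, so this must be a hypothesis. Our Theorem 1 covers every $B$ of rank $K$. The second condition excludes only a range in which even the estimator $\hat\Theta=0$ satisfies (2).

The following example shows that neither condition can be deleted.

**Example 1.** Let $K=2$, let $N$ be even and large, and take $N_1=N_2=N/2$ and $J=N+1$. Define $a=(1,\dots,1,0)'$ and $b=(1,-1,\dots,1,-1,0)'$ in $\mathbb R^J$, and set
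$$
\theta_1=\alpha a+\frac{b}{100N},\qquad\theta_2=\alpha a-\frac{b}{100N},\qquad\alpha\in\{1,\,1/N\}.
$$
A response with nonzero mean equals its mean. A response with mean zero is distributed as $\mathrm{Bernoulli}(q)-q$, where $q=N^{-1/2}$. Then $\gamma=q(1-q)$ and $\tau\le1$, so Assumption 1 always holds. The following statements hold with probability tending to one.

- For $\alpha=1$, we have $\hat f\ge1-6/\sqrt N$, although the rate in (1) tends to zero.
- For $\alpha=1/N$, we have $\sigma_2(B)=\sqrt{2N}/101$, so the first condition is met. The relative error of $\hat\Theta$ is at least $\sqrt N/4-1$, although the rate in (2) has order $N^{1/4}\sqrt{\log N}$.

**Remark 2.** The definition of $\hat f$ in [1] is printed with $N_K$ in place of $N_k$. We prove Theorem 1(a), and hence (1), under both readings.

## 5. Conclusion and future work

The error bounds for SCK follow from two elementary facts. First, K-means produces clusters on which the true class indicators are nearly constant, so a majority vote matches clusters with classes. Second, Assumption 1 makes the noise entries small enough that repeated visits in a closed walk can be counted crudely. The first fact is deterministic. It could therefore be applied to dependent responses once a bound on $\|R-R_0\|$ is available.

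## Appendix A. Proofs under WLCM

### A.1. Proof of Theorem 1

We need one deterministic lemma and one probabilistic lemma. Write $E=R-R_0$.

**Lemma 1.** *Let $R$ be any real $N\times J$ matrix, let $R_0=Z\Theta'$ have rank $K$, and suppose that $\delta:=\sqrt K\|E\|/\sigma_K(R_0)\le1/8$. Then all $K$ clusters returned by SCK are nonempty and, after they are relabeled,*
$$
\sum_{k=1}^K\frac{|\mathcal T_k\triangle\hat{\mathcal T}_k|}{N_k}\le32\delta^2
\qquad\text{and}\qquad
\|\hat\Theta-\Theta\|_F\le19\,\delta\,\|\Theta\|_F.\tag{3}
$$

*Proof.* **Projection.** Let $Y$ have columns $z_k/\sqrt{N_k}$. They form an orthonormal basis of the column space of $R_0$, so $Y=R_0R_0^+Y$. Since $\|R-\hat R\|\le\|E\|$, the matrix
$$
(I-\hat U\hat U')R_0=(R-\hat R)-(I-\hat U\hat U')E
$$
has norm at most $2\|E\|$. Hence
$$
\|(I-\hat U\hat U')Y\|_F\le2\|E\|\,\|R_0^+Y\|_F\le2\delta.\tag{4}
$$
Let $Q$ be the orthogonal projection onto the column space of $\hat Z$. It averages a vector over each cluster. The K-means cost of $\hat Z$ is at most that of $Z$, so
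$$
\|(I-Q)\hat U\|_F^2\le\|(I-YY')\hat U\|_F^2=K-\|Y'\hat U\|_F^2=\|(I-\hat U\hat U')Y\|_F^2.\tag{5}
$$
Apply $I-Q$ to $Y=\hat U(\hat U'Y)+(I-\hat U\hat U')Y$. As $\|\hat U'Y\|\le1$, (4) and (5) give $\|(I-Q)Y\|_F\le4\delta$.

**Majority vote.** Let $S_k$ be the union of the clusters in which members of $\mathcal T_k$ form a strict majority, and put $f_k=|\mathcal T_k\triangle S_k|/N_k$. Consider a nonempty cluster with $x$ members inside $\mathcal T_k$ and $y$ outside. It contributes $\min(x,y)$ to $|\mathcal T_k\triangle S_k|$, and it contributes $xy/(x+y)\ge\min(x,y)/2$ to $\|(I-Q)z_k\|^2$. Therefore
$$
\sum_kf_k\le2\|(I-Q)Y\|_F^2\le32\delta^2\le\tfrac12 .
$$
In particular, $|S_k|\ge N_k/2>0$. Thus $S_1,\dots,S_K$ are $K$ disjoint nonempty unions of clusters. There are only $K$ clusters, so each $S_k$ is a single cluster, which we label $\hat{\mathcal T}_k$. This proves the first bound in (3).

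**Averaging.** The vector $\hat\theta_k$ is the average over $S_k$ of the rows of $(\hat R-R_0)+R_0$. We have $\|\hat R-R_0\|\le2\|E\|$. The rows of $R_0$ equal $\theta_k'$ on $\mathcal T_k$ and are within $2\|\Theta\|_F$ of it elsewhere. Consequently,
$$
\|\hat\theta_k-\theta_k\|\le\frac{2\|E\|}{\sqrt{|S_k|}}+\frac{|S_k\setminus\mathcal T_k|}{|S_k|}\,2\|\Theta\|_F\le\Big(\frac{3\delta}{\sqrt K}+4f_k\Big)\|\Theta\|_F .
$$
The last step uses $|S_k|\ge N_k/2$ and $\sigma_K(R_0)\le\|R_0'z_k\|/\sqrt{N_k}=\sqrt{N_k}\|\theta_k\|\le\sqrt{N_k}\|\Theta\|_F$. Taking the Euclidean norm over $k$ bounds the relative error by $3\delta+128\delta^2\le19\delta$. $\square$

**Lemma 2.** *Under WLCM, there is an event of probability at least $1-(N+J)^{-4}$ on which Assumption 1 implies $\|E\|\le100\sqrt{\gamma\max(N,J)\log(N+J)}$.*

*Proof.* If $\gamma=0$, then $E=0$ almost surely, so let $\gamma>0$. Put $M=\max(N,J)$, $L=\log(N+J)$, $\varepsilon=\sqrt{\gamma ML}$ and $t=\varepsilon/L$. Obtain $\bar E$ from $E$ by setting to zero all entries of absolute value greater than $t$. Assumption 1 says that $\tau\le t$, that is, $E=\bar E$.

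Since $E$ is centered,
$$
|\mathbb E\bar E(i,j)|=\big|\mathbb E\big(E(i,j)1_{\{|E(i,j)|>t\}}\big)\big|\le\gamma/t,
$$
so $\|\mathbb E\bar E\|\le M\gamma/t=\varepsilon$. It remains to show that $W=\bar E-\mathbb E\bar E$ satisfies $\|W\|\le99\varepsilon$ with the stated probability. Its entries are independent and centered, with variance at most $\gamma$ and absolute value at most $2t$.

Let $p=\lceil L\rceil\le2L$. Expand $\operatorname{tr}\big((WW')^p\big)$ as a sum over closed walks
$$
i_1\to j_1\to i_2\to\cdots\to j_p\to i_1
$$
that alternate between subjects and items. Each step between $i$ and $j$ contributes a factor $W(i,j)$. A walk that uses some edge exactly once has a product of mean zero, so we discard it.

Call a step *fresh* if it ends at a vertex not visited before, and consider the remaining walks with $s$ fresh steps.

- The fresh steps use $s$ distinct edges, each traversed at least twice, so $s\le p$. Keep two factors for each of these edges and bound all other factors by $2t$. The mean of the product is then at most $\gamma^s(2t)^{2p-2s}$.
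- There are at most $N\binom{2p}{s}M^sp^{2p-s}$ such walks. Indeed, choose the start and the positions of the fresh steps. A fresh step has at most $M$ possible destinations. Any other step has at most $p$, because the walk visits at most $p$ subjects and at most $p$ items.

Since $p\gamma M\le(4\varepsilon)^2$ and $2pt\le4\varepsilon$,
$$
\mathbb E\|W\|^{2p}\le\mathbb E\operatorname{tr}\big((WW')^p\big)\le N\sum_{s=0}^{p}\binom{2p}{s}(p\gamma M)^s(2pt)^{2p-2s}\le N(8\varepsilon)^{2p}.
$$
As $(99/8)^2>e^5$, Markov's inequality gives $\mathbb P(\|W\|>99\varepsilon)\le Ne^{-5p}\le(N+J)^{-4}$. $\square$

*Proof of Theorem 1.* Work on the event of Lemma 2, and let Assumption 1 hold. From $R_0'R_0=\Theta Z'Z\Theta'\succeq N_{\min}\Theta\Theta'$ we get $\sigma_K(R_0)\ge\rho\,\sigma_K(B)\sqrt{N_{\min}}$. Hence $\delta\le100\eta$.

If $\eta\le1/800$, Lemma 1 gives (b). It also gives $|\mathcal T_k\triangle\hat{\mathcal T}_k|\le(800\eta)^2N_{\max}$ for every $k$. If $\eta>1/800$, then trivially $|\mathcal T_k\triangle\hat{\mathcal T}_k|\le N\le(800\eta)^2KN_{\max}$. In both cases, dividing by $N_k$ or by $N_K$, each of which is at least $N_{\min}$, gives (a). $\square$

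### A.2. Proof of the claims in Example 1

Let $\xi$ be the last column of $R$, and let $D=\{i:\xi(i)=1-q\}$. By Chebyshev's inequality, $\big||D|-\sqrt N\big|\le\sqrt N/2$ with probability at least $1-4/\sqrt N$. We work on this event. With $e_J$ the last coordinate vector of $\mathbb R^J$, write
$$
R=\tilde R_0+\frac{(z_1-z_2)b'}{100N},\qquad\tilde R_0=\alpha\mathbf 1a'+\xi e_J'.
$$
Then $\|R-\tilde R_0\|=1/100$. Moreover, $\tilde R_0=\tilde Z\tilde\Theta'$, where $\tilde Z$ encodes the partition into $D$ and its complement, and $\tilde\Theta$ has an entry equal to $1-q$.

For large $N$, the Gram matrix of $\mathbf 1/\sqrt N$ and $\xi$ has diagonal entries at least $1$. Its off-diagonal entry $(|D|-\sqrt N)/\sqrt N$ has absolute value at most $1/2$, so its eigenvalues are at least $1/2$. The vectors $a/\sqrt N$ and $e_J$ are orthonormal and $\alpha N\ge1$, so $\sigma_2(\tilde R_0)\ge1/\sqrt2$.

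Lemma 1 therefore applies to $R$ and $\tilde R_0$ with $\delta\le1/50$. Its first bound shows that one cluster has at most $3|D|/2\le3\sqrt N$ members. Both true classes have $N/2$ members, so $\hat f\ge1-6/\sqrt N$. For $\alpha=1$, the rate in (1) has order $N^{-3/2}\log N$. This proves the first claim.

The second bound of Lemma 1 gives $\|\hat\Theta\|_F\ge(1-19/50)(1-q)\ge1/2$ for large $N$. For $\alpha=1/N$, we have $\rho=1.01/N$, and the singular values of $\Theta$ are $\sqrt{2/N}$ and $\sqrt{2/N}/100$. Thus $\sigma_2(B)=\sqrt{2N}/101$ and $\|\Theta\|_F\le2/\sqrt N$. The relative error is therefore at least $\sqrt N/4-1$ for every $\mathcal P$, while the rate in (2) has order $N^{1/4}\sqrt{\log N}$. $\square$
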